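\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\eproof}{\hfill $\Box$}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Dist}{\mathit{Dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{A Memoryless Gradient Filter for Byzantine Multi-Agent Optimization in Every Dimension:\\ Smooth Strongly Convex Costs and a Small Fraction of Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{center}
Technical Report\\ January 2027
\end{center}

\begin{abstract}
Each of $n$ agents holds a cost function, and up to $f$ agents are Byzantine. For convex costs on the real line, Su and Vaidya showed that filtering the gradients received in each iteration drives the non-faulty agents to the set of minimizers of well-spread convex combinations of their own costs. No redundancy among the costs is needed, and no residual error remains. We obtain such a guarantee in every dimension $d$, for smooth costs with a strongly convex average and a sufficiently small fraction of faults.\\

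We first show that the usual filters cannot achieve it. For $d\ge2$, every translation-equivariant filter is defeated by at most one faulty agent, however large $n$ is. This covers trimmed means, medians and Krum.\\

We then construct an explicit filter that succeeds. Suppose that the non-faulty gradients are $\kappa$-Lipschitz, that the average non-faulty cost is $1$-strongly convex, and that $n\ge 2^{O(d^2)}\kappa^{2d+3}f$. Then the estimates of all non-faulty agents converge to one point. This point is the exact minimizer of a convex combination of the non-faulty costs in which all but $2^{O(d^2)}f$ agents have weight above $\frac1{2n}$. Each agent keeps only its estimate and the iteration number, and sends one estimate--gradient pair per iteration. The network is complete and may be asynchronous.
\end{abstract}

\section{System Model and Problem Formulation}
\label{sec:model}

The agents form the set $\calV=\{1,\dots,n\}$. An unknown subset $\calF$ of at most $f$ agents is Byzantine, where $f\ge1$, and $\calN=\calV\setminus\calF$. Faulty agents know everything about the execution and may send different values to different receivers. Agent $i\in\calN$ holds a differentiable cost function $h_i:\reals^d\to\reals$. We write $|\cdot|$ for the Euclidean norm and $\Dist$ for the distance to a set.

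For $\kappa\ge1$, we call the costs {\em $\kappa$-regular} if $\nabla h_i$ is $\kappa$-Lipschitz for each $i\in\calN$, and
\[
H=\frac1{|\calN|}\sum_{i\in\calN}h_i
\]
is $1$-strongly convex. The constant $1$ only fixes the scale. The individual costs need not be convex, and their minimizers may be arbitrarily far apart. The agents know $n$, $f$ and $\kappa$.

In general, no algorithm can minimize $H$ itself \cite{PartI}. Su and Vaidya \cite{PartI,PartIII} proposed the following goal, which we state in $\reals^d$.

\medskip
\noindent{\bf Problem $(\beta,\gamma)$.} The estimates of all non-faulty agents must converge to a common point $\widetilde x$ such that, for some weights $\alpha_i\ge0$,
\[
\widetilde x\in\arg\min_{x\in\reals^d}\sum_{i\in\calN}\alpha_ih_i(x),\qquad
\sum_{i\in\calN}\alpha_i=1,\qquad
\sum_{i\in\calN}{\bf 1}(\alpha_i>\beta)\ge\gamma .
\]

For $d=1$ and $n>3f$, Algorithm 3 of \cite{PartIII} brings the estimates together and drives their distance from the set of such points to zero, with $|\calN|-f$ weights of size at least $\frac{1}{2(|\calN|-f)}$. It applies to convex costs with bounded Lipschitz derivatives and compact sets of minimizers. Its appeal is its form: an agent stores no history, runs no consistency checks, and simply trims what it has just received. The analysis relies on the set of acceptable points being an interval. For $d\ge2$, that set can be a thin curved surface.

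We ask whether algorithms of this form exist for $d\ge2$. A {\em filter} is a map $\Phi:(\reals^d)^n\to\reals^d$. We use filters in two settings.

In the {\em server setting}, a trusted server sends $x[t]$ to the agents and collects a vector $g_i[t]$ from each agent $i$. A non-faulty agent returns $\nabla h_i(x[t])$. With $g[t]=(g_1[t],\dots,g_n[t])$, the server computes
\begin{equation}
\label{eq:server}
x[t+1]=x[t]-\lambda[t]\,\Phi(g[t]).
\end{equation}
In the {\em peer-to-peer setting}, which is that of \cite{PartIII}, there is no server. Every pair of agents is joined by a reliable authenticated link, and each agent keeps its own estimate. In both settings, our algorithms allow arbitrary finite message delays.

Our results are as follows.
\begin{itemize}
\item (Theorem \ref{thm:neg}) If $d\ge2$ and $\kappa>1$, no translation-equivariant filter makes (\ref{eq:server}) always approach the minimizers of convex combinations of $\kappa$-regular non-faulty costs. This holds for every $n$, and for all eventually small stepsizes with divergent sum.
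\item (Theorem \ref{thm:server}) For $\kappa$-regular costs and $n\ge2^{O(d^2)}\kappa^{2d+3}f$, an explicit filter with a constant stepsize solves Problem $(\beta,\gamma)$ in the server setting, with $\beta=\frac1{2(|\calN|-f)}$ and $\gamma=n-2^{O(d^2)}f$. The errors of all the iterates have a finite sum.
\item (Theorem \ref{thm:p2p}) Under the same assumptions, the same filter with diminishing stepsizes solves the problem in the asynchronous peer-to-peer setting, with one message per link in each iteration.
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:neg} proves the impossibility result. Section \ref{sec:filter} defines the filter and analyzes it in the server setting, where the main ideas appear. Section \ref{sec:p2p} removes the server. Section \ref{sec:disc} discusses limitations. A selection result used in the analysis is proved in the appendix.

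\section{Related Work}
\label{sec:related}

The scalar problem was introduced and solved by Su and Vaidya \cite{PartI,PartIII,SV16}. For vector arguments, exact guarantees are known when the costs are redundant \cite{GV20}. Without redundancy, the iterative methods that we know of converge to a bounded region, whose size depends on how much the non-faulty costs differ \cite{KXS20,LGV21,KHJ22,Allouah23}. Widely used filters include Krum \cite{Krum}, the coordinate-wise median and trimmed mean \cite{Yin18}, and the geometric median \cite{CSX17}. We know of no earlier filter that solves Problem $(\beta,\gamma)$ for $d\ge2$ without redundancy, even with $\gamma=1$.

Boudou, Le Bars, Gupta and Bellet \cite{BBGB26} proved that only positively affine rules preserve the monotonicity of gradients of arbitrary convex functions. Thus the usual convergence argument is unavailable for robust filters. Theorem \ref{thm:neg} exhibits executions that actually fail, for all equivariant filters. Theorem \ref{thm:server} shows that a robust filter can nevertheless have convergent iterates on $\kappa$-regular costs.

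The costs $\frac12|x-a_i|^2$ turn our problem into Byzantine vector agreement \cite{MHVG15}. We borrow from that literature the idea of intersecting convex sets over all candidate fault sets. The sets that we intersect are zonoid regions \cite{KM97}. For convex costs and $n>(d+1)f$, Greenberg's theorem on supermajority voting \cite{Greenberg79} gives a point that remains Pareto optimal after any $f$ agents are discarded. That theorem concerns existence, and supplies no iteration. Cones of common descent directions are standard in multi-objective optimization \cite{FS00}.

Proposition \ref{prop:sel} is a Lipschitz selection result. Its qualitative content follows from the finiteness principle of Fefferman and Shvartsman \cite{FSh18}. We give a direct proof with explicit constants. It follows the pattern of Fefferman, Israel and Luli \cite{FIL16}: induction on the number of directions in which the sets are thick, followed by a Whitney partition of unity. In Section \ref{sec:p2p}, the matrix representation follows \cite{PartIII}, and tracking a weighted average of the estimates is a standard technique \cite{NO09}.

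\section{Failure of Translation-Equivariant Filters}
\label{sec:neg}

A filter is {\em translation equivariant} if $\Phi(g_1+c,\dots,g_n+c)=\Phi(g_1,\dots,g_n)+c$ for all $c\in\reals^d$. The four filters named above have this property under the usual tie-breaking rules. So does the gradient rule of \cite[Algorithm 3]{PartIII}, applied to each coordinate. Let $Y_{\rm all}$ be the set of minimizers of all convex combinations of the non-faulty costs.

\begin{theorem}
\label{thm:neg}
Let $d\ge2$, $n\ge2$ and $\kappa>1$, and let $\Phi$ be translation equivariant. Let the stepsizes be positive, with $\sum_t\lambda[t]=\infty$ and $\lambda[t]\le1/\kappa$ for all large $t$. Then (\ref{eq:server}) has an execution, with $\kappa$-regular quadratic costs and at most one faulty agent, in which
\[
\limsup_{t\to\infty}\Dist(x[t],Y_{\rm all})>0 .
\]
\end{theorem}

\begin{proof}
Let $Q={\rm diag}(1,\kappa,1,\dots,1)$ and $u=(1,1,0,\dots,0)$. For $s\in\{0,1\}^n$, let agent $i$ report the gradient of $\frac12(x-s_iu)^{\top}Q(x-s_iu)$. Then $Y_{\rm all}$ is the convex hull of $\{s_iu:i\in\calN\}$, and lies on the line $\reals u$. By equivariance, the output of the filter at $x$ is $Q(x-z(s))$, where
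\[
z(s)=-Q^{-1}\Phi(-s_1Qu,\dots,-s_nQu).
\]
If $s$ stays fixed, then $x[t]\to z(s)$. We may therefore assume that $z(s)\in\reals u$ for all $s$, that $z(0,\dots,0)=0$, and that $z(1,\dots,1)=u$. Otherwise a fault-free execution proves the theorem.

It follows that some $s$ and $s'$ differ in a single entry $i$ and satisfy $z(s)-z(s')=\zeta u$ with $\zeta\ne0$. Let agent $i$ be faulty. Put $c=\frac12(1-1/\kappa)(1-2^{1-\kappa})>0$.

Agent $i$ follows $s$ until a large time $T$ at which $|x[T]-z(s)|\le c|\zeta|/4$, and then follows $s'$. For $t\ge T$, let
\[
\Pi_1=\prod_{\tau=T}^{t-1}(1-\lambda[\tau]),\qquad \Pi_2=\prod_{\tau=T}^{t-1}(1-\kappa\lambda[\tau]).
\]
Bernoulli's inequality gives $0\le\Pi_2\le\Pi_1^\kappa$. At the first $t$ with $\Pi_1\le\frac12$, we have $\Pi_1\ge\frac12(1-1/\kappa)$, and hence $\Pi_1-\Pi_2\ge c$. The first two coordinates of $x[t]-z(s')$ are those of $x[T]-z(s')$ multiplied by $\Pi_1$ and $\Pi_2$. So the first two coordinates of $x[t]$ differ by at least $c|\zeta|/2$, whereas they are equal on $\reals u$.

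Agent $i$ now repeats this with $s$ and $s'$ exchanged, and so on forever.
\eproof
\end{proof}

The theorem applies even to equivariant filters that always return a convex combination of non-faulty gradients. The faulty agent only moves the target between two acceptable points, but the path between them is not acceptable. Our filter will stop moving as soon as the received vectors certify the current point.

\section{The Filter and the Server Algorithm}
\label{sec:filter}

\subsection{Algorithm 1}

Define
\begin{equation}
\label{eq:par}
k_l=2f\cdot64^{dl}\quad(0\le l\le d+1),\qquad b=k_{d+1},\qquad M=(72d\kappa)^2 .
\end{equation}
From now on, we assume that the costs are $\kappa$-regular and that
\begin{equation}
\label{eq:n}
n\ \ge\ 2^{16d+8}\,\kappa\,M^{d+1}\,b .
\end{equation}
The right-hand side is $2^{O(d^2)}\kappa^{2d+3}f$.

Let $\calA$ be the set of probability vectors $\alpha\in\reals^n$ whose entries are at most $\frac1{n-b}$. For $g=(g_1,\dots,g_n)\in(\reals^d)^n$ and $F\subseteq\calV$, let
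\[
Z_F(g)=\Big\{\sum_i\alpha_ig_i:\ \alpha\in\calA,\ \alpha_i=0\text{ for }i\in F\Big\},
\qquad
D(k,g)=\bigcap_{|F|\le k}Z_F(g).
\]
Each $Z_F(g)$ is compact and convex, shrinks as $F$ grows, and is non-empty if $|F|\le b$.

For $0\le l\le d$, write $D_l(g)=D(k_l,g)$. Since $(d+1)k_d\le b$, any $d+1$ of the sets defining $D_d(g)$ intersect. By Helly's theorem,
\[
D_0(g)\supseteq D_1(g)\supseteq\dots\supseteq D_d(g)\ne\emptyset .
\]

\begin{definition}
\label{def:filter}
Let $r(g)=\Dist(0,D_0(g))$. If $r(g)=0$, put $\Phi(g)=0$. Otherwise, for $0\le l\le d$, let $v_l(g)$ be the centroid of
\[
P_l(g)=\{p\in\reals^d:\ |p|\le1,\ \ip{p}{a}\ge0\text{ for all }a\in D_l(g)\},
\]
and put
\[
v(g)=\sum_{l=0}^dM^{-l}v_l(g),\qquad \Phi(g)=r(g)\,v(g).
\]
\end{definition}

If $r(g)>0$, then each $D_l(g)$ is strictly separated from $0$. So $P_l(g)$ has non-empty interior, and its centroid is defined. Note that $|v(g)|\le2$. In words, level $l$ proposes a central descent direction that allows for $k_l$ suspect agents, and lower levels have priority.

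\medskip
\hrule\smallskip
\noindent{\bf Algorithm 1} for the server at iteration $t\ge0$:
\smallskip\hrule
\begin{description}
\item[{\bf Step 1:}] Ask every agent for its gradient at $x[t]$.
\item[{\bf Step 2:}] Wait for at least $n-f$ replies. Form $g[t]$, with $0$ in place of each missing reply.
\item[{\bf Step 3:}] Set $x[t+1]=x[t]-\lambda_*\Phi(g[t])$, where $\lambda_*=1/(16\kappa^2M^{d+1})$.
\end{description}
\hrule
\medskip

The analysis uses the constants
\[
\chi=\sqrt\kappa,\qquad \delta=\frac1{8M^{d+1}},\qquad \ell=\frac{2b\kappa}{n-b}.
\]
Condition (\ref{eq:n}) implies that
\begin{equation}
\label{eq:small}
10\cdot2^{16d}\,\ell\le\delta .
\end{equation}

Every $\alpha\in\calA$ satisfies
\begin{equation}
\label{eq:deficit}
\sum_i\Big(\frac1{n-b}-\alpha_i\Big)=\frac b{n-b},
\end{equation}
and all terms of this sum are non-negative. Hence
\begin{equation}
\label{eq:l1}
\|\alpha-\alpha'\|_1\le\frac{2b}{n-b}\le1\qquad\text{for all }\alpha,\alpha'\in\calA .
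\end{equation}
Define $g^*(x)\in(\reals^d)^n$ by $g_i^*(x)=\nabla h_i(x)$ for $i\in\calN$, and $g_i^*(x)=0$ for $i\in\calF$. The uniform distribution on $\calN$ belongs to $\calA$. So (\ref{eq:l1}) shows that
\begin{equation}
\label{eq:lip}
x\mapsto\nabla H(x)-\sum_i\alpha_ig_i^*(x)\quad\text{is $\ell$-Lipschitz for every }\alpha\in\calA .
\end{equation}

A {\em valid function} is a function $\sum_{i\in\calN}\alpha_ih_i$, where $\alpha\in\calA$ vanishes on $\calF$. By (\ref{eq:lip}), valid functions are $\frac12$-strongly convex. Their minimizers depend continuously on $\alpha$, and so form a compact set $Y$.

By (\ref{eq:deficit}), at most $2b$ entries of any $\alpha\in\calA$ are at most $\frac1{2(n-b)}$. Also, $n-b\le|\calN|-f$. Therefore every point of $Y$ meets the requirements of Problem $(\beta,\gamma)$ with
\begin{equation}
\label{eq:bg}
\beta=\frac1{2(|\calN|-f)},\qquad \gamma=n-2b .
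\end{equation}

The following definition covers faulty messages, missing messages, and gradients evaluated at slightly different points.

\begin{definition}
A tuple $g\in(\reals^d)^n$ is an {\em $\epsilon$-view} of $x$ if there is a set $B\supseteq\calF$ with $|B|\le2f$ such that $|g_i-\nabla h_i(x)|\le\epsilon$ for all $i\notin B$.
\end{definition}

\begin{lemma}
\label{lem:cert}
If $g$ is an $\epsilon$-view of $x$, then $\Dist(x,Y)\le2(r(g)+\epsilon)$.
\end{lemma}

\begin{proof}
Since $k_0=2f$, we have $D_0(g)\subseteq Z_B(g)$. So some valid function has a gradient of norm at most $r(g)+\epsilon$ at $x$. That function is $\frac12$-strongly convex.
\eproof
\end{proof}

\subsection{A Potential Function}

We will construct a potential that depends only on the non-faulty costs, and that decreases whatever view is received. The construction relies on the next proposition. A set-valued map is called Lipschitz if it is so in the Hausdorff distance.

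\begin{proposition}
\label{prop:sel}
Let $k>0$, $K\ge8^dk$ and $L>0$. For $x\in\reals^d$ and $F\subseteq\calV$ with $|F|\le K$, let $C_F(x)\subseteq\reals^d$ be non-empty, compact and convex. Suppose that $C_F(x)$ shrinks as $F$ grows, and that each $C_F(\cdot)$ is $L$-Lipschitz. Then there is a $(10\cdot2^{16d}L)$-Lipschitz map $c:\reals^d\to\reals^d$ such that
\[
c(x)\in C_F(x)\qquad\text{for all $x$ and all }|F|\le k .
\]
If, for given $a$ and $x_0$, we have $\Dist(a,C_F(x_0))\le\epsilon$ for all $|F|\le K$, then $c$ can be chosen with $|c(x_0)-a|\le2\epsilon$.
\end{proposition}

The proof is in Appendix \ref{app:sel}. The map $c$ is needed only in the analysis.

For $1\le l\le d+1$, put $k_l'=(d+2)k_{l-1}$. Since $2(d+2)\le8^d$ and $k_{l-1}\ge2f$, we have
\begin{equation}
\label{eq:levels}
8^dk_l'+2f\le k_l\le b .
\end{equation}
Let $\calG_l$ be the set of vector fields $G:\reals^d\to\reals^d$ such that
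\[
G-\nabla H\text{ is $\delta$-Lipschitz},\qquad\text{and}\qquad G(x)\in D(k_l',g^*(x))\text{ for all }x .
\]
The set $\calG_l$ is convex. Hence so is $\Gamma_l(x)=\{G(x):G\in\calG_l\}$.

These sets interleave with the sets computed by the filter. For a $0$-view $g$ of $x$, the next lemma says that
\[
D_0(g)\supseteq\Gamma_1(x)\supseteq D_1(g)\supseteq\dots\supseteq D_d(g)\supseteq\Gamma_{d+1}(x).
\]

\begin{lemma}
\label{lem:inter}
Each $\calG_l$ is non-empty. If $g$ is an $\epsilon$-view of $x$, then:
\begin{itemize}
\item[(a)] for $1\le l\le d+1$, every point of $\Gamma_l(x)$ is within $\epsilon$ of $D_{l-1}(g)$;
\item[(b)] for $1\le l\le d$, every point of $D_l(g)$ is within $2\epsilon$ of $\Gamma_l(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K=8^dk_l'$, and put $C_F(y)=\nabla H(y)-Z_F(g^*(y))$ for $|F|\le K$. These sets are non-empty by (\ref{eq:levels}), and $\ell$-Lipschitz in $y$ by (\ref{eq:lip}). Apply Proposition \ref{prop:sel} with $k=k_l'$. By (\ref{eq:small}), any resulting map $c$ gives a field $\nabla H-c\in\calG_l$.

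(a) Let $a\in\Gamma_l(x)$. Take any sets $F_0,\dots,F_d$ of size at most $k_{l-1}$, and let $F=B\cup F_0\cup\dots\cup F_d$. Then $|F|\le k_l'$. So $a=\sum_i\alpha_ig_i^*(x)$ for some $\alpha\in\calA$ vanishing on $F$. The point $\sum_i\alpha_ig_i$ lies in each of $Z_{F_0}(g),\dots,Z_{F_d}(g)$, and in the closed ball of radius $\epsilon$ about $a$. By Helly's theorem, this ball meets $D_{l-1}(g)$.

(b) Let $a\in D_l(g)$ and $|F|\le K$. By (\ref{eq:levels}), $a\in Z_{F\cup B}(g)$. So $a$ is within $\epsilon$ of $Z_F(g^*(x))$. The last part of Proposition \ref{prop:sel}, applied at $x$ to the point $\nabla H(x)-a$, gives $G\in\calG_l$ with $|G(x)-a|\le2\epsilon$.
\eproof
\end{proof}

Every $G\in\calG_l$ is Lipschitz and satisfies
\begin{equation}
\label{eq:mono}
\ip{G(x)-G(y)}{x-y}\ge\tfrac12|x-y|^2 .
\end{equation}
It therefore has a unique zero. Let $X_l$ be the set of these zeros. We have $X_l\subseteq Y$, because $k_l'\ge f$. By the Arzel\`a--Ascoli theorem, $\calG_l$ is compact under locally uniform convergence. Hence $X_l$ is compact.

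We measure the distance to $X_l$ by the Bregman divergence of $H$. Let
\[
\psi_y(x)=\sqrt{2\big(H(x)-H(y)-\ip{\nabla H(y)}{x-y}\big)},
\]
and define
\[
\varphi_l(x)=\min_{y\in X_l}\psi_y(x),\qquad V(x)=\sum_{l=1}^{d+1}M^l\varphi_l(x).
\]
Since $H$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient, we have the standard bounds
\begin{equation}
\label{eq:breg}
|x-y|\le\psi_y(x)\le\chi|x-y|,\qquad |\nabla H(x)-\nabla H(y)|\le\chi\,\psi_y(x).
\end{equation}
In particular, $\psi_y$ and $\varphi_l$ are $\chi$-Lipschitz. Since $\sum_{l=1}^{d+1}M^l\le2M^{d+1}$, the potential $V$ is $2\chi M^{d+1}$-Lipschitz. If $G\in\calG_l$ has zero $y$, then $|x-y|\le2|G(x)|$ by (\ref{eq:mono}). Consequently,
\begin{equation}
\label{eq:eb}
\Dist(0,\Gamma_l(x))\ge\frac{\varphi_l(x)}{2\chi}.
\end{equation}

\subsection{Correctness of Algorithm 1}

Fix $x$. For each $l$, choose $y_l\in X_l$ attaining $\varphi_l=\varphi_l(x)$, and a field $G_l\in\calG_l$ with $G_l(y_l)=0$. If $\varphi_l>0$, let
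\[
q_l=\nabla\psi_{y_l}(x)=\frac{\nabla H(x)-\nabla H(y_l)}{\varphi_l}.
\]
These choices do not depend on any view. By (\ref{eq:breg}) and the definition of $\calG_l$,
\begin{equation}
\label{eq:q}
|q_l|\le\chi,\qquad |G_l(x)-\varphi_lq_l|\le\delta\varphi_l .
\end{equation}

Call an $\epsilon$-view $g$ {\em large} if $r(g)>2\chi\epsilon/\delta$. The next lemma is the main step. The adversary may be able to prevent progress at some levels. But preventing it at all $d+1$ levels would require $d+1$ linearly independent directions.

\begin{lemma}
\label{lem:key}
If $g$ is a large $\epsilon$-view of $x$, then $0<r(g)\le2\chi\varphi_l$ for all $1\le l\le d+1$, and
\[
\sum_{l=1}^{d+1}M^l\ip{v(g)}{q_l}\ge1 .
\]
\end{lemma}

\begin{proof}
We omit the argument $g$. By Lemma \ref{lem:inter}(a), there is $a_l\in D_{l-1}$ with $|a_l-G_l(x)|\le\epsilon$. Since $D_{l-1}\subseteq D_0$,
\[
r\le|a_l|\le(\chi+\delta)\varphi_l+\epsilon\le\tfrac32\chi\varphi_l+\tfrac14r .
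\]
Thus $r\le2\chi\varphi_l$. As the view is large, this also gives $\epsilon\le\delta\varphi_l$. Put $z_l=a_l/\varphi_l$. By (\ref{eq:q}),
\begin{equation}
\label{eq:z}
|z_l-q_l|\le2\delta,\qquad |z_l|\le2\chi .
\end{equation}
For $m<l$ we have $a_l\in D_m$. Hence
\begin{equation}
\label{eq:pos}
\ip{p}{z_l}\ge0\qquad\text{for all }p\in P_m\text{ and }0\le m<l .
\end{equation}

By (\ref{eq:eb}) and the convexity of $\Gamma_l(x)$, there is a unit vector $p_l$ such that $\ip{p_l}{a}\ge\varphi_l/(2\chi)$ for all $a\in\Gamma_l(x)$. We have $\epsilon\le\delta\varphi_l\le\varphi_l/(4\chi)$. So Lemma \ref{lem:inter}(b) and the choice of $a_l$ give, respectively,
\begin{equation}
\label{eq:diag}
p_l\in P_l\quad(1\le l\le d),\qquad\qquad \ip{p_l}{z_l}\ge\frac1{4\chi}\quad(1\le l\le d+1).
\end{equation}

We claim that
\[
S=\sum_{l=1}^{d+1}M^l\ip{v}{z_l}=\sum_{m=0}^d\sum_{l=1}^{d+1}M^{l-m}\ip{v_m}{z_l}
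\]
is at least $2$. Suppose that $S<2$. By (\ref{eq:z}), the terms with $l\le m$ add up to at least $-4d\chi$. By (\ref{eq:pos}), the terms with $l>m$ are non-negative. So each of the latter is at most $2+4d\chi\le6d\chi$.

We use the Minkowski--Radon inequality \cite{BF34}: for a convex body in $\reals^d$, the distance from the centroid to any supporting hyperplane is at least $\frac1{d+1}$ times the width normal to that hyperplane. Thus a linear function that is non-negative on $P_m$ is, on $P_m$, at most $d+1$ times its value at $v_m$. With (\ref{eq:pos}) and (\ref{eq:diag}), this gives
\begin{equation}
\label{eq:upper}
0\le\ip{p_m}{z_l}\le(d+1)\ip{v_m}{z_l}\le12d^2\chi\,M^{m-l}\qquad(1\le m<l\le d+1).
\end{equation}

Let $\tau=21\kappa$, and consider the $(d+1)\times(d+1)$ matrix
\[
N_{ml}=\ip{\tau^{-m}p_m}{\tau^lz_l},\qquad 1\le m,l\le d+1 .
\]
Its rank is at most $d$. Its diagonal entries are at least $\frac1{4\chi}$, by (\ref{eq:diag}). In each row $m$, the bounds (\ref{eq:z}) and (\ref{eq:upper}) give
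\[
\sum_{l<m}|N_{ml}|\le\frac{2\chi}{\tau-1}\le\frac1{10\chi},
\qquad\qquad
\sum_{l>m}|N_{ml}|\le\frac{24d^2\chi\tau}{M}\le\frac1{10\chi}.
\]
So the matrix is strictly diagonally dominant, and hence has rank $d+1$. This contradiction proves the claim.

Finally, replacing each $z_l$ by $q_l$ changes $S$ by at most $|v|\cdot2\delta\cdot2M^{d+1}\le1$.
\eproof
\end{proof}

We state the resulting descent property for a combination of several views, as Section \ref{sec:p2p} will require.

\begin{lemma}
\label{lem:desc}
There is a constant $C=C(d,\kappa)$ with the following property. Let $g^1,\dots,g^J$ be $\epsilon$-views of $x$. Let $\theta_1,\dots,\theta_J\ge0$ have sum $\theta\le\lambda_*$. Then
\[
V\Big(x-\sum_j\theta_j\Phi(g^j)\Big)\le V(x)-\frac12\sum_j\theta_jr(g^j)+C\theta\epsilon .
\]
\end{lemma}

\begin{proof}
Let $s=\sum\theta_j\Phi(g^j)$ and $R=\sum\theta_jr(g^j)$, where both sums run over the large views only. We first show that
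\begin{equation}
\label{eq:large}
V(x-s)\le V(x)-R/2 .
\end{equation}
This is trivial if no view is large. Otherwise, Lemma \ref{lem:key} gives $\varphi_l>0$ and $R\le2\chi\theta\varphi_l$ for each $l$. Also, $|s|\le2R$. The smoothness of $H$ gives
\[
\psi_{y_l}(x-s)^2\le\varphi_l^2-2\varphi_l\ip{q_l}{s}+\kappa|s|^2 .
\]
By the concavity of the square root,
\[
\varphi_l(x-s)\le\varphi_l-\ip{q_l}{s}+\frac{\kappa|s|^2}{2\varphi_l}\le\varphi_l-\ip{q_l}{s}+4\kappa\chi\theta R .
\]
Multiply by $M^l$, sum over $l$, and apply Lemma \ref{lem:key} to each large view. We obtain
\[
V(x-s)\le V(x)-R+8\kappa\chi M^{d+1}\theta R .
\]
This implies (\ref{eq:large}), because $\theta\le\lambda_*$.

The remaining views contribute at most $2\chi\theta\epsilon/\delta$ to $\sum_j\theta_jr(g^j)$, and move the point by at most twice that amount. The lemma follows, since $V$ is $2\chi M^{d+1}$-Lipschitz.
\eproof
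\end{proof}

\begin{theorem}
\label{thm:server}
Let the costs be $\kappa$-regular, and let $n$ satisfy (\ref{eq:n}). In every execution of Algorithm 1, $x[t]$ converges to a point of $Y$. Hence the algorithm solves Problem $(\beta,\gamma)$ with the parameters (\ref{eq:bg}). Moreover,
\[
\sum_{t=0}^\infty\Dist(x[t],Y)\le128\,\kappa^3M^{2d+2}\max_{y\in Y}|x[0]-y| .
\]
\end{theorem}

\begin{proof}
The tuple $g[t]$ is a $0$-view of $x[t]$, where $B$ consists of the faulty agents and those whose replies are missing. By Lemma \ref{lem:desc},
\[
V(x[t+1])\le V(x[t])-\tfrac12\lambda_*r(g[t]).
\]
Since $V\ge0$, we get $\sum_tr(g[t])\le2V(x[0])/\lambda_*$.

As $|x[t+1]-x[t]|\le2\lambda_*r(g[t])$, the iterates converge. By Lemma \ref{lem:cert},
\[
\sum_t\Dist(x[t],Y)\le4V(x[0])/\lambda_* .
\]
So the limit lies in the closed set $Y$. Finally, $V(x[0])\le2\chi M^{d+1}\max_{y\in Y}|x[0]-y|$, because $X_l\subseteq Y$.
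\eproof
\end{proof}

\section{Asynchronous Peer-to-Peer Algorithm}
\label{sec:p2p}

Each non-faulty agent $j$ now starts from its own arbitrary estimate $x_j[0]$. The stepsizes are positive, with $\sum_t\lambda[t]=\infty$ and $\sum_t\lambda^2[t]<\infty$. Messages for a later iteration are buffered until that iteration begins.

\medskip
\hrule\smallskip
\noindent{\bf Algorithm 2} for agent $j$ at iteration $t\ge0$:
\smallskip\hrule
\begin{description}
\item[{\bf Step 1:}] Send $(x_j[t],\nabla h_j(x_j[t]))$, tagged with $t$, to every agent, including $j$.
\item[{\bf Step 2:}] Wait for messages tagged with $t$ from at least $n-f$ agents. Let $w^j[t]$ and $g^j[t]$ be the $n$-tuples of their first and second components, with $0$ in the missing positions.
\item[{\bf Step 3:}] Choose any point $\bar w_j[t]\in D_0(w^j[t])$, and set
\[
x_j[t+1]=\bar w_j[t]-\lambda[t]\,\frac{\Phi(g^j[t])}{\max\{1,r(g^j[t])\}} .
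\]
\end{description}
\hrule
\medskip

Since $|\calN|\ge n-f$, every non-faulty agent completes every iteration.

\subsection{Matrix Representation and Consensus}

Let $B$ consist of the faulty agents and those from which $j$ has no message in Step 2. Then $|B|\le2f=k_0$, so $\bar w_j[t]\in Z_B(w^j[t])$. Therefore
\begin{equation}
\label{eq:matrix}
\bar w_j[t]=\sum_{i\in\calN}{\bf T}_{ji}[t]\,x_i[t]\qquad(j\in\calN)
\end{equation}
for a stochastic matrix ${\bf T}[t]$ whose rows, extended by zeros, belong to $\calA$. By (\ref{eq:l1}), any two rows are within total variation distance $\frac12$. So multiplication by ${\bf T}[t]$ at least halves the diameter of a family of vectors indexed by $\calN$, in any norm.

Let $\Delta[t]=\max_{i,j\in\calN}|x_i[t]-x_j[t]|$.

\begin{lemma}
\label{lem:cons}
In every execution of Algorithm 2, $\Delta[t]\to0$ and $\sum_t\lambda[t]\Delta[t]<\infty$. There are also probability row vectors $\pi[t]$ on $\calN$ such that $\pi[t]=\pi[t+1]{\bf T}[t]$ for all $t$.
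\end{lemma}

\begin{proof}
Each gradient step has length at most $2\lambda[t]$. Hence
\[
\Delta[t+1]\le\tfrac12\Delta[t]+4\lambda[t],\qquad\text{and so}\qquad \Delta^2[t+1]\le\tfrac12\Delta^2[t]+32\lambda^2[t].
\]
It follows that $\sum_t\Delta^2[t]<\infty$. This gives the first assertion, and the second follows by the Cauchy--Schwarz inequality.

Fix $t$, and consider the convex hull of the rows of ${\bf T}[s]{\bf T}[s-1]\cdots{\bf T}[t]$. As $s$ grows, these hulls are nested, and their diameters tend to zero. Let $\pi[t]$ be their common point. The identity follows by passing to the limit.
\eproof
\end{proof}

\subsection{Correctness of Algorithm 2}

\begin{theorem}
\label{thm:p2p}
Let the costs be $\kappa$-regular, and let $n$ satisfy (\ref{eq:n}). In every asynchronous execution of Algorithm 2, the estimates of all non-faulty agents converge to one point of $Y$. Hence the algorithm solves Problem $(\beta,\gamma)$ with
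\[
\beta=\frac1{2(|\calN|-f)},\qquad \gamma=n-4\cdot64^{d(d+1)}f .
\]
\end{theorem}

\begin{proof}
Fix an execution, and let $z[t]=\sum_{j\in\calN}\pi_j[t]x_j[t]$. Every non-faulty estimate is within $\Delta[t]$ of $z[t]$. So each $g^j[t]$ is a $\kappa\Delta[t]$-view of $z[t]$. Put
\[
r_j[t]=r(g^j[t]),\qquad
\theta_j[t]=\frac{\lambda[t]\,\pi_j[t+1]}{\max\{1,r_j[t]\}},\qquad
R[t]=\sum_{j\in\calN}\theta_j[t]r_j[t].
\]
By (\ref{eq:matrix}) and Lemma \ref{lem:cons},
\[
z[t+1]=z[t]-\sum_{j\in\calN}\theta_j[t]\,\Phi(g^j[t]).
\]
For all large $t$ we have $\sum_j\theta_j[t]\le\lambda[t]\le\lambda_*$. Then Lemma \ref{lem:desc} gives
\[
V(z[t+1])\le V(z[t])-\tfrac12R[t]+C\kappa\lambda[t]\Delta[t].
\]
The last term is summable and $V\ge0$, so $\sum_tR[t]<\infty$. Since $|z[t+1]-z[t]|\le2R[t]$, the sequence $z[t]$ converges to some point $\widetilde x$. Since $\Delta[t]\to0$, every non-faulty estimate also converges to $\widetilde x$.

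By Lemma \ref{lem:cert},
\[
R[t]=\lambda[t]\sum_{j\in\calN}\pi_j[t+1]\min\{1,r_j[t]\}
\ \ge\ \lambda[t]\min\big\{1,\ \tfrac12\Dist(z[t],Y)-\kappa\Delta[t]\big\}.
\]
If $\widetilde x\notin Y$, the last minimum has a positive limit. Then $\sum_tR[t]=\infty$, a contradiction. So $\widetilde x\in Y$.
\eproof
\end{proof}

\section{Discussion and Conclusion}
\label{sec:disc}

For $\kappa$-regular costs and a small enough fraction of faults, memoryless gradient filtering solves the problem of Su and Vaidya in every dimension. No redundancy is needed. Theorem \ref{thm:neg} shows that, for $d\ge2$ and $\kappa>1$, any such filter must give up translation equivariance. The discussion in \cite{PartIII} raises the possibility of trading system size against communication in asynchronous Byzantine systems. For $\kappa$-regular costs, Theorem \ref{thm:p2p} shows that one message per link in each iteration suffices once (\ref{eq:n}) holds.

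The result has three limitations. First, the required ratio $n/f$ is exponential in $d^2$, and we do not claim that it is optimal. Second, the filter is defined by finitely many convex constraints, but we give no efficient method to evaluate it. Third, the proof uses the strong convexity of the average cost, through (\ref{eq:small}). It does not cover the costs with bounded gradients that are admissible in \cite{PartIII}. We do not know whether some filter works with a ratio $n/f$ that depends on $d$ alone.

\appendix

\section{Proof of Proposition \ref{prop:sel}}
\label{app:sel}

We write $\mathbb B(a,s)$ for the closed ball with center $a$ and radius $s$. Let $X\subseteq\reals^d$ be closed and convex, and let $E$ be a Euclidean space. A {\em $K$-family} on $X$ with values in $E$ assigns a non-empty compact convex set $C_F(x)\subseteq E$ to each $x\in X$ and each $F\subseteq\calV$ with $|F|\le K$. We require that $C_F(x)$ shrink as $F$ grows, and that each $C_F(\cdot)$ be $1$-Lipschitz. The number $K$ need not be an integer.

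A {\em $k$-selection} is a map $c$ with $c(x)\in C_F(x)$ for all $x$ in its domain and all $|F|\le k$.

\begin{lemma}
\label{lem:sel}
Let $\dim E=e\le d$ and $K\ge8^ek$. Then every $K$-family on $X$ with values in $E$ has a $\Lambda_e$-Lipschitz $k$-selection, where $\Lambda_e=54\cdot64^d\cdot12^e$.
\end{lemma}

\begin{proof}
We use induction on $e$. The case $e=0$ is trivial, so let $e\ge1$. Put $K_j=K/2^{j+1}$ for $j\ge0$.

\paragraph{\bf Step 1: A scale at each point.}
Let $\mathbb B(a(x),\sigma(x))$ be a smallest ball that contains $C_F(x)$ for some $F$ with $|F|\le K_0$. The function $\sigma$ is $1$-Lipschitz.

The union of two sets of size at most $K_0$ has size at most $K$. Hence every $C_F(x)$ with $|F|\le K_0$ meets $\mathbb B(a(x),\sigma(x))$. Taking the union of the sets chosen at $x$ and at $y$ also shows that
\begin{equation}
\label{eq:centers}
|a(x)-a(y)|\le\sigma(x)+\sigma(y)+|x-y| .
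\end{equation}
If $\sigma(x)=0$, then $a(x)\in C_F(x)$ for all $|F|\le k$.

In Steps 2 and 3, fix $x_0$ with $\sigma=\sigma(x_0)>0$, and write $a=a(x_0)$.

\paragraph{\bf Step 2: Common thick directions.}
For $|F|\le K_0$, let $Q_F=C_F(x_0)\cap\mathbb B(a,2\sigma)$. The set $C_F(x_0)$ meets $\mathbb B(a,\sigma)$, and lies in no ball of radius less than $\sigma$. So $Q_F$ contains a segment of length $\sigma$.

Let $\omega_j(Q)$ be the least $s$ such that $Q$ lies within distance $s$ of a $j$-dimensional affine subspace of $E$. Put $s_j=\sigma/2^{j+1}$. Then $\omega_0(Q_F)\ge s_0$ for all $|F|\le K_0$.

Let $m\ge1$ be least such that $\omega_m(Q_{F_0})<s_m$ for some $F_0$ with $|F_0|\le K_m$. We have $m\le e$, because $\omega_e$ vanishes. Write $s=s_m$. Let $\Pi$ be an $m$-dimensional affine subspace within distance $s$ of every point of $Q_{F_0}$, and let ${\rm pr}$ be the orthogonal projection onto $\Pi$.

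Let $|F|\le K_m$. Then $|F_0\cup F|\le K_{m-1}$, so $\omega_{m-1}(Q_{F_0\cup F})\ge2s$. It follows that ${\rm pr}\,Q_{F_0\cup F}$ has width at least $2s$ in every direction of $\Pi$. Otherwise it would lie at distance less than $s$ from a hyperplane of $\Pi$, and $Q_{F_0\cup F}$ would lie at distance less than $2s$ from that hyperplane. By the Minkowski--Radon inequality, ${\rm pr}\,Q_{F_0\cup F}$ contains an $m$-dimensional ball of radius $2\varrho$, where
\[
\varrho=\frac s{m+1}\ge\frac{\sigma}{8^m}.
\]
Here we used $2^{m+1}(m+1)\le8^m$.

The centers of such balls form a non-empty compact convex subset of $\Pi$, which shrinks as $F$ grows. Let $K'=K_m/(m+1)$, and note that $K'\ge8^{e-m}k$. Any $m+1$ of the sets of centers with $|F|\le K'$ intersect. By Helly's theorem, there is $o\in\Pi$ such that
\begin{equation}
\label{eq:ball}
\Pi\cap\mathbb B(o,2\varrho)\subseteq{\rm pr}\,Q_{F_0\cup F}\qquad\text{for all }|F|\le K' .
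\end{equation}
In particular, $|o-a|\le2\sigma+s$.

\paragraph{\bf Step 3: A local selection.}
Use coordinates $(w,z)$ with origin $o$, where $w$ is parallel to $\Pi$ and $z$ is orthogonal to $\Pi$. Let $X'=X\cap\mathbb B(x_0,\varrho)$. For $y\in X'$ and $|F|\le K'$, we claim that
\begin{equation}
\label{eq:steer}
\text{for every }|w|\le\varrho\text{, there is }z\text{ with }|z|\le2s\text{ and }(w,z)\in C_{F_0\cup F}(y).
\end{equation}
Indeed, every point of $Q_{F_0\cup F}$ is within $\varrho$ of the compact convex set $C_{F_0\cup F}(y)\cap\{|z|\le2s\}$. By (\ref{eq:ball}), the support function of the projection of this set is at least $\varrho$ in every unit direction. This proves (\ref{eq:steer}).

Define
\[
C'_F(y)=\{z:\ |z|\le3s,\ (0,z)\in C_{F_0\cup F}(y)\}.
\]
These sets are compact and convex, shrink as $F$ grows, and are non-empty by (\ref{eq:steer}).

To bound their variation, let $z\in C'_F(x)$ and $\eta=|x-y|>0$, where $x,y\in X'$. Choose $(w',z')\in C_{F_0\cup F}(y)$ within $\eta$ of $(0,z)$. By (\ref{eq:steer}), this set also contains a point $(-\varrho w'/\eta,\,z'')$ with $|z''|\le2s$. Give these two points the weights $1-\xi$ and $\xi$, where $\xi=\eta/(\eta+\varrho)$. Their combination has the form $(0,\hat z)$. Since $(1-\xi)\eta=\xi\varrho\le\xi s$, we have
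\[
|\hat z|\le(1-\xi)(3s+\eta)+2\xi s\le3s,
\qquad
|\hat z-z|\le\eta+5\xi s\le(5m+6)\eta\le11^m\eta .
\]
Thus $C'_F$ is $11^m$-Lipschitz.

Rescale, and apply the induction hypothesis in dimension $e-m$. This gives a $k$-selection $c_{x_0}$ of the original family on $X'$, with Lipschitz constant at most $11^m\Lambda_{e-m}\le11\Lambda_{e-1}$. Its domain contains $X\cap\mathbb B(x_0,8^{-d}\sigma(x_0))$. Since $s\le\sigma/4$, its values are within $2\sigma+4s\le3\sigma(x_0)$ of $a(x_0)$.

\paragraph{\bf Step 4: Patching.}
Let $\rho=8^{-d}\sigma$, which is $\frac18$-Lipschitz, and let $\Omega=\{x\in X:\sigma(x)>0\}$. Choose a maximal family of points $x_\nu\in\Omega$ for which the open balls with centers $x_\nu$ and radii $\rho_\nu/5$ are disjoint, where $\rho_\nu=\rho(x_\nu)$. Write $c_\nu=c_{x_\nu}$.

Fix $x\in\Omega$. By maximality, some $\nu$ satisfies $|x-x_\nu|<(\rho(x)+\rho_\nu)/5$, and hence $|x-x_\nu|<\rho_\nu/2$.

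Let $I(x)=\{\nu:|x-x_\nu|\le\rho_\nu\}$. For $\nu\in I(x)$, we have $\frac78\rho_\nu\le\rho(x)\le\frac98\rho_\nu$. The corresponding disjoint balls have radii at least $\frac8{45}\rho(x)$, and lie in $\mathbb B(x,\frac{48}{35}\rho(x))$. Comparing volumes gives $|I(x)|\le8^d$. By (\ref{eq:centers}) and Step 3, all values of $c_\nu$ with $\nu\in I(x)$ are within $6\sigma(x)$ of $a(x)$.

Let $\phi_\nu$ be the partition of unity on $\Omega$ obtained by normalizing the functions
\[
y\mapsto\max\{0,\ \tfrac34-|y-x_\nu|/\rho_\nu\}.
\]
These functions have sum at least $\frac14$ on $\Omega$. For $y$ close enough to $x$, only those with $\nu\in I(x)$ can be non-zero at $x$ or $y$, and in that case $c_\nu$ is defined at both points. Each of them is $\frac9{8\rho(x)}$-Lipschitz. Therefore
\[
\sum_\nu|\phi_\nu(y)-\phi_\nu(x)|\le8\cdot8^d\cdot\frac{9|y-x|}{8\rho(x)}=\frac{9\cdot64^d}{\sigma(x)}|y-x| .
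\]

Put $c=\sum_\nu\phi_\nu c_\nu$ on $\Omega$, and $c(x)=a(x)$ elsewhere. By convexity and Step 1, $c$ is a $k$-selection. For $x\in\Omega$ and $y$ close to $x$,
\[
c(y)-c(x)=\sum_\nu\phi_\nu(x)\big(c_\nu(y)-c_\nu(x)\big)+\sum_\nu\big(\phi_\nu(y)-\phi_\nu(x)\big)\big(c_\nu(y)-a(x)\big).
\]
Hence $|c(y)-c(x)|\le(11\Lambda_{e-1}+54\cdot64^d)|y-x|\le\Lambda_e|y-x|$.

If $\sigma(x)=0$, then (\ref{eq:centers}) gives $|c(y)-c(x)|\le7\sigma(y)+|y-x|\le8|y-x|$ for all $y\in X$. So the pointwise Lipschitz constant of $c$ is at most $\Lambda_e$ everywhere. As $X$ is convex, $c$ is $\Lambda_e$-Lipschitz.
\eproof
\end{proof}

\begin{proof}[of Proposition \ref{prop:sel}]
By rescaling the sets, we may assume that $L=1$. Since $\Lambda_d=54\cdot768^d\le2^{16d}$, Lemma \ref{lem:sel} gives the first assertion.

For the second, let $s(x)=\epsilon+|x-x_0|$. Each $C_F(x)$ meets $\mathbb B(a,s(x))$. Define
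\[
\widehat C_F(x)=C_F(x)\cap\mathbb B(a,2s(x)).
\]
It suffices to show that $\widehat C_F$ is $10$-Lipschitz, and then to apply Lemma \ref{lem:sel} to these sets.

Let $z\in\widehat C_F(x)$, $\eta=|x-y|$ and $s=s(y)$. Choose $z'\in C_F(y)$ within $\eta$ of $z$, and put $R=|z'-a|$. Then $R\le2s+3\eta$. If $R\le2s$, then $z'\in\widehat C_F(y)$.

Otherwise, move $z'$ toward a point of $C_F(y)\cap\mathbb B(a,s)$, by the fraction $(R-2s)/(R-s)$ of the way. The new point lies in $\widehat C_F(y)$. The distance moved is at most
\[
(R-2s)\,\frac{R+s}{R-s}\le3(R-2s)\le9\eta .
\]
In both cases, $z$ is within $10\eta$ of $\widehat C_F(y)$.
\eproof
\end{proof}

\end{document}
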